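# Uniformly Random Completely Unimodal Functions Can Be Optimized in Polynomial Expected Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a simple random walk with a rising threshold maximizes a Completely Unimodal Pseudo-Boolean Function (CUPBF) of $n$ variables in $O(n^{11})$ expected evaluations, if the ordering of the vertices by value is uniformly random among all completely unimodal orderings. The orderings on which this bound fails form a fraction of at most $2^{-n^2}$. We also describe a backtracking-free generator that can produce every completely unimodal ordering, and prove a polynomial bound for a class of distributions that includes its output.

## 1 Introduction

An injective function on $\{0,1\}^n$ is *completely unimodal* if it has exactly one local maximum on each face (Hammer, Simeone, Liebling & De Werra 1988, Williamson Hoke 1988). Such functions are a standard abstraction of linear programming and of strategy improvement in games. Directing each edge towards its better endpoint gives an *acyclic unique sink orientation*.

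No polynomial algorithm is known for maximizing a CUPBF. Gärtner (2002) proved a bound of $\exp(2\sqrt n)$ expected vertex queries, and Hansen & Zwick (2026) improved it to $\exp(\sqrt{(2+o(1))n})$. Random local search, conjectured to be polynomial by Williamson Hoke, is superpolynomial in the worst case (Matoušek & Szabó 2006). Every algorithm that sees only the edge directions needs $n^{\Omega(\log n)}$ queries on some instance (Baligács, Disser & Mosis 2026).

Random instances appear to be much easier. Björklund, Sandberg & Vorobyov (2002) designed a random generator to find hard CUPBFs, and found that the algorithms they tested generally did well. Tovey (1986) had proved expected polynomial bounds for random functions that are only required to be unimodal on the whole cube. Björklund et al. asked for such results for random CUPBFs. The difficulty is that the constraints on overlapping faces make the values dependent, and the values on a small set of vertices cannot in general be rearranged without violating some constraint.

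In this paper we prove a polynomial bound for the uniform distribution on *all* completely unimodal orderings (Theorem 3.1). To our knowledge, nothing better than the worst-case bound was previously known for this distribution. The exceptional instances are very rare: for every constant $c$, polynomial expected time suffices on all but a $2^{-n^c}$ fraction of the orderings, from every starting vertex. We also treat a class of distributions in the style of Tovey (Theorem 3.2). In this class only the order in which the sets of improving directions appear is random, and an adversary may choose any CUPBF with that order. The class includes the output of a generator that can produce every completely unimodal ordering (Theorem 5.4).

The algorithm walks at random among the vertices whose values are at least a threshold, and raises the threshold periodically. The proof has three parts.

1. The walk can be delayed only by a *trap*, a set of vertices with few improving edges leaving it, whose values are close together (Section 3).
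2. In every CUPBF, the sets of improving directions on a trap nearly form a family closed under taking subsets (Section 4).
3. An injective transformation of CUPBFs moves such a family to a position where its values can be raised and perturbed independently (Section 5). Its values are therefore unlikely to be close together (Section 6).

The scope of the results should be stated precisely. The uniform distribution is on orderings of the vertices, not on edge orientations. The algorithm compares values of non-adjacent vertices and makes some non-improving steps. We do not show that strictly improving local search is polynomial on average, and we do not treat functions with ties. No attempt has been made to optimize the exponents.

## 2 Completely Unimodal Preliminaries

We identify the vertices of $\mathcal H=\{0,1\}^n$ with the subsets of $[n]=\{1,\dots,n\}$, and assume $n\ge2$. The neighbor of $x$ in direction $j$ is $x\oplus j$, and $\{x,x\oplus j\}$ is a *$j$-edge*. A *down-set* is a family of subsets of $[n]$ closed under taking subsets.

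**Definition 2.1** *A* CUPBF *is an injective function $f:\mathcal H\to\mathbb R$ with exactly one local maximum on each face. A* numbering *is a CUPBF with values $1,\dots,2^n$. The set of* improving directions *at $x$ is*
$$V(x)=V_f(x)=\{j: f(x\oplus j)>f(x)\}.$$

Each CUPBF orders the vertices in the same way as exactly one numbering. Our algorithm only compares values, so it behaves identically on the two.

**Theorem 2.2 (Hammer et al. (1988))** *An injective function is a CUPBF if and only if it has exactly one local maximum on each 2-dimensional face. A CUPBF also has exactly one local minimum on each face.* □

Note that a 2-dimensional face has exactly one local maximum if and only if its two best vertices are neighbors.

**Theorem 2.3 (Williamson Hoke (1988))** *If $f$ is a CUPBF, then $V_f$ is a bijection from $\mathcal H$ to the subsets of $[n]$.* □

**Definition 2.4** *For a CUPBF $f$ and $R\subseteq[n]$, the* position *of $R$ is the vertex $x_f(R)=V_f^{-1}(R)$, and its* value *is $f^*(R)=f(x_f(R))$.*

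We also use a standard counting bound.

**Lemma 2.5** *A vertex of $\mathcal H$ lies in at most $(4n)^k$ connected sets of $k$ vertices.*

*Proof.* Such a set is specified by a spanning tree rooted at the vertex. There are at most $4^k$ rooted plane trees on $k$ nodes, and at most $n^k$ ways to give directions to their edges. □

## 3 An Algorithm for Completely Unimodal Optimization

### 3.1 The Threshold Walk

The *Threshold Walk Algorithm* (TWA) is a variant of the great deluge heuristic of Dueck (1993). It has an integer parameter $m\ge2$. An iteration of its outer loop is called a *round*.

**Algorithm 1:**

THRESHOLD-WALK($v$: starting vertex)

(1) **while** $v$ has a better neighbor

(2) &emsp; $\theta:=f(v)$; $x:=v$

(3) &emsp; **repeat** $4n^3m^2$ times

(4) &emsp;&emsp; choose $j\in[n]$ uniformly at random and toss a fair coin

(5) &emsp;&emsp; **if** heads and $f(x\oplus j)\ge\theta$ **then** $x:=x\oplus j$

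(6) &emsp;&emsp; **if** $f(x)>f(v)$ **then** $v:=x$

(7) **return** $v$

On a CUPBF the returned vertex is always the global maximum. Let $T_m(f)$ be the expected number of function evaluations from the worst starting vertex for $f$. The following is our main result. It is proved in Section 6.

**Theorem 3.1** *There is an absolute constant $C$ such that:*

1. *for every $m\ge n^2$, all but a $2^{-m}$ fraction of the $n$-dimensional numberings satisfy $T_m(f)\le Cn^7m^2$;*
2. *for a uniformly random numbering and $m=n^2$, we have $\mathbb E\,T_m(f)\le Cn^{11}$;*
3. *if a distribution gives each numbering at most $M$ times its uniform probability, and $m=n^2+\lceil\log_2M\rceil$, then $\mathbb E\,T_m(f)\le Cn^7m^2$.*

For the second result, list the sets $V(x)$ from the best vertex to the worst, and call the result the *direction list* of $f$. Every set comes after all its proper subsets; see Section 5.1. Thus, after any prefix of the list, the next set is one of the inclusion-minimal unused sets, which we call the *candidates*.

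A distribution on numberings is *$\kappa$-balanced* if, after every prefix of positive probability, the conditional probabilities of any two candidates coming next differ by a factor of at most $\kappa$. Nothing is assumed about how $f$ is chosen among the numberings with a given direction list. The next theorem is proved in Section 7.

**Theorem 3.2** *For every $\kappa$-balanced distribution and $m=n^2$, we have $\mathbb E\,T_m(f)=O(\kappa n^{10})$.*

The table compares these bounds with the worst-case one. Graded CUPBFs are defined in Section 4.1.

| Instances | Expected evaluations | Source |
|---|---|---|
| All CUPBFs, worst case | $\exp(\sqrt{(2+o(1))n})$ | Hansen & Zwick (2026) |
| Uniformly random numbering | $O(n^{11})$ | Theorem 3.1 |
| $\kappa$-balanced distributions | $O(\kappa n^{10})$ | Theorem 3.2 |
| Graded CUPBFs, worst case | $O(n^8)$ | Corollary 4.2 |

### 3.2 Traps

**Definition 3.3** *An* exit *of $K\subseteq\mathcal H$ is a pair $(x,j)$ with $x\in K$, $j\in V(x)$ and $x\oplus j\notin K$. Let $b(K)$ be the number of exits. An* $m$-trap *is a nonempty connected set $K$ that does not contain the global maximum and satisfies $b(K)\le|K|/m$.*

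*A CUPBF is* $(m,q)$-open *if its vertices, sorted by value, can be cut into at most $q$ consecutive blocks, called* layers, *none of which contains an $m$-trap.*

The best vertex of a trap has an exit, so an $m$-trap has at least $m$ vertices. In particular, every CUPBF is $(m,2^n)$-open.

**Lemma 3.4** *On an $(m,q)$-open CUPBF the TWA makes at most $2q$ rounds in expectation, from every starting vertex. Hence $T_m(f)=O(qn^3m^2)$.*

*Proof.* We use the usual conductance argument; cf. (Sinclair & Jerrum 1989). Consider a round starting at $v$, and let $S=\{x:f(x)\ge f(v)\}$. Let $U$ consist of the vertices of $S$ in the layer of $v$, other than the global maximum. If the walk leaves $U$, then the round ends in a higher layer or at the maximum. This can happen at most $q$ times, so it suffices to show that it has probability at least $1/2$.

Let $K\subseteq U$. No connected component of $K$ is a trap, and the exits of each component lead to $S\setminus K$. So at least $|K|/m$ edges join $K$ to $S\setminus K$.

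Let $\varphi:S\to\mathbb R$ vanish outside $U$, and put $Q(\varphi)=\sum_{xy}(\varphi(x)-\varphi(y))^2$, where the sum is over the edges inside $S$. Apply the edge bound to the sets $\{\varphi^2>t\}$ and integrate over $t\ge0$. Together with the Cauchy–Schwarz inequality, this gives
$$\frac{\|\varphi\|^2}{m}\le\sum_{xy}|\varphi(x)^2-\varphi(y)^2|\le\sqrt{Q(\varphi)\cdot2n\|\varphi\|^2}.$$
Thus $Q(\varphi)\ge\|\varphi\|^2/(2nm^2)$. Also $Q(\varphi)\le2n\|\varphi\|^2$, since all degrees are at most $n$.

The transition matrix of the walk, restricted to $U$, is symmetric and has quadratic form $\|\varphi\|^2-Q(\varphi)/(2n)$. Its eigenvalues therefore lie in $[0,1-1/(4n^2m^2)]$. The probability of staying in $U$ for $4n^3m^2$ steps is at most $\sqrt{|U|}\,e^{-n}\le2^{n/2}e^{-n}\le1/2$. □

## 4 Improving Directions on a Trap

A set with no exits has improving directions that form a down-set. This is known from the theory of ample sets; see (Chalopin, Chepoi, Moran & Warmuth 2018). We need a version that tolerates exits and loses only a polynomial factor. Write $V(K)=\{V(x):x\in K\}$.

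**Theorem 4.1** *For every nonempty $K\subseteq\mathcal H$ there is a down-set $D_K$ with $|D_K|=|K|$, depending only on $K$, such that every CUPBF satisfies*
$$|D_K\setminus V(K)|\le n\,b(K).$$

When $V(x)=x$ for all $x$, this is a weak form of the theorem behind the edge test for monotonicity (Goldreich, Goldwasser, Lehman, Ron & Samorodnitsky 2000). Our proof combines monomial bases on $K$, as in (Anstee, Rónyai & Sali 2002), with an edge count in the spirit of (Haussler, Littlestone & Warmuth 1994). Its third step replaces an almost invariant subspace by an invariant one, a theme studied in general by Kazhdan & Polishchuk (2021).

*Proof.* Put $k=|K|$ and $b=b(K)$. Let $P$ be the space of real multilinear polynomials, with basis $x^R=\prod_{j\in R}x_j$ for $R\subseteq[n]$. Let $F_d$ be the space of functions on $K$ given by polynomials of degree at most $d$, with $F_{-1}=0$. Define a linear map
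$$\pi:P\to G=\bigoplus_{d\ge0}F_d/F_{d-1}$$
by sending $x^R$ to its class in $F_{|R|}/F_{|R|-1}$. This map is onto, and $\dim G=k$.

Call a family of sets $R$ *independent*, or a *basis*, if the vectors $\pi(x^R)$ are independent in $G$, or a basis of $G$. Every independent family extends to a basis. A basis has $\dim F_d-\dim F_{d-1}$ members of size $d$, and its monomials form a basis of $\mathbb R^K$. In every basis the sizes of the members therefore add up to
$$\Delta=\sum_{d\ge0}(k-\dim F_d).$$

*Step 1: all bases use each direction about equally often.* Let $a_j$ be the number of $j$-edges inside $K$, and put $\beta=\Delta-\sum_ja_j$. The functions on $K$ that are constant on each $j$-edge form a space of dimension $k-a_j$. This space contains all monomials without $x_j$. So, for every $j$, at least $a_j$ members of a basis contain $j$. These counts add up to $\Delta$. Hence $\beta\ge0$, and
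$$\text{every basis has between }a_j\text{ and }a_j+\beta\text{ members containing }j.\tag{1}$$

*Step 2: $V(K)$ is almost independent.* For $v\in K$, let $p_v$ be the indicator polynomial of the face $\{x:x_j=v_j\text{ for all }j\in V(v)\}$. It equals $\pm x^{V(v)}$ plus terms of lower degree. The vertex $v$ is a local maximum on this face, hence its best vertex. So $p_v(v)=1$, and $p_v(u)=0$ whenever $f(u)>f(v)$. The $p_v$ are thus linearly independent on $K$.

Let $k_d$ be the number of $v\in K$ with $|V(v)|\le d$. Then $k_d\le\dim F_d$. Counting the improving edges that start in $K$ gives
$$\sum_{d\ge0}(k-k_d)=\sum_{v\in K}|V(v)|=\sum_ja_j+b.$$
Subtracting $\Delta$ yields $\sum_{d\ge0}(\dim F_d-k_d)=b-\beta$. In particular, $\beta\le b$.

The $p_v$ of degree at most $d$ span a $k_d$-dimensional subspace of $F_d$. Its image in $F_d/F_{d-1}$ has dimension at least $k_d-\dim F_{d-1}$, and is spanned by the vectors $\pi(x^{V(v)})$ with $|V(v)|=d$. Summing over $d=0,\dots,n$, we obtain an independent family
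$$A\subseteq V(K)\quad\text{with}\quad|A|\ge k-b+\beta.\tag{2}$$

*Step 3: construction of $D_K$.* Let $N=\ker\pi$, so $\dim N=2^n-k$. Write $P=P_j^0\oplus P_j^1$, where $P_j^0$ is spanned by the monomials without $x_j$ and $P_j^1$ by those with $x_j$. Let $\rho_j$ be the projection onto $P_j^1$ along $P_j^0$. By (1), $\dim\pi(P_j^0)\le k-a_j$ and $\dim\pi(P_j^1)\le a_j+\beta$. Therefore
$$N_j=(N\cap P_j^0)\oplus(N\cap P_j^1)$$
has codimension at most $\beta$ in $N$.

Let $X_i:P\to P$ send $x^R$ to $x^{R\cup\{i\}}$ if $i\notin R$, and to $0$ otherwise. Multiplication by $x_i$ induces maps $F_d/F_{d-1}\to F_{d+1}/F_d$, and these send $\pi(x^R)$ to $\pi(X_ix^R)$. Hence $N$ is invariant under every $X_i$.

For a subspace $L\subseteq P$ define $S_j(L)=(L\cap P_j^0)\oplus\rho_j(L)$. This operation has the following properties.

- It preserves dimensions and inclusions, and $S_j(N_j)=N_j$.
- The space $S_j(L)$ is invariant under $\rho_j$.
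- It preserves invariance under any operator that commutes with $\rho_j$. This covers all $\rho_i$, and all $X_i$ with $i\ne j$.
- It preserves invariance under $X_j$. Indeed, $X_j$ kills $\rho_j(L)$, and if $X_jL\subseteq L$ then $X_j$ maps $L\cap P_j^0$ into $L\cap P_j^1\subseteq\rho_j(L)$.

Put $L_0=N$ and $L_j=S_j(L_{j-1})$. The space $L_n$ is invariant under all $\rho_j$, so it is spanned by monomials. It is also invariant under all $X_i$, so
$$D_K=\{R:x^R\notin L_n\}$$
is a down-set. It has $k$ members and depends only on $K$.

*Step 4: comparison.* The space $S_j(N_j\cap L_{j-1})$ lies in both $N_j$ and $L_j$. Hence
$$\dim(N\cap L_j)\ge\dim(N_j\cap L_{j-1})\ge\dim(N\cap L_{j-1})-\beta.$$
It follows that $N\cap L_n$ has codimension at most $n\beta$ in $L_n$. The monomials of $A\setminus D_K$ span a subspace of $L_n$ that meets $N$ only in $0$, because $A$ is independent. So $|A\setminus D_K|\le n\beta$. By (2) and $\beta\le b$,
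$$|D_K\cap V(K)|\ge k-b-(n-1)\beta\ge k-nb.\qquad\square$$

We shall use the theorem mostly in the following form:
$$\text{if }m\ge n^2\text{ and }K\text{ is an }m\text{-trap, then }|D_K\setminus V(K)|\le|K|/n.\tag{3}$$

### 4.1 A Worst-Case Bound on Graded Cubes

Call a CUPBF *graded* if $f(x)>f(y)$ implies $|V(x)|\le|V(y)|$. The APSA-cubes of Björklund et al. (2002) are examples.

**Corollary 4.2** *Every graded CUPBF satisfies $T_m(f)=O(n^8)$ for $m=2n^2$.*

*Proof.* Take the $n+1$ layers on which $|V(x)|$ is constant. Suppose that the layer $|V(x)|=d$ contains an $m$-trap $K$ of size $k$. Then $d\ge1$. By Theorem 4.1, all but at most $k/(2n)$ members of $D_K$ have size $d$, so more than $k/2$ do. Each of these contains a member of size $d-1$, and each member of size $d-1$ lies in at most $n$ of them. So more than $k/(2n)$ members have size $d-1$, a contradiction. Now apply Lemma 3.4. □

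## 5 Generating CUPBFs by Swaps

Björklund et al. (2002) group parallel edges into classes that must have the same direction. The corresponding notion for unique sink orientations is a *phase* (Schurr 2004), and Borzechowski, Doolittle & Weber (2022) introduced operations that exchange the two ends of such edges. We need a version that acts on values, and therefore cannot create cycles. It is also related to the lifting construction of Rubinstein & Rubinstein (2012) and to the cluster flips of Swendsen & Wang (1987).

### 5.1 Clusters

**Definition 5.1** *The* interval *of an edge is the closed interval between the values of its endpoints. Two $j$-edges are* linked *if they lie in a common 2-dimensional face and their intervals intersect. A* $j$-cluster *is a connected component of this relation. To* swap *a cluster is to exchange the two values on each of its edges.*

Swapping $j$-clusters does not change the intervals of the $j$-edges, so it does not change the $j$-clusters.

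**Lemma 5.2** *Let $f'$ be obtained from a CUPBF $f$ by swapping some of its $j$-clusters. Then $f'$ is a CUPBF. Each value keeps its set of improving directions, so $(f')^*=f^*$.*

*Proof.* The two values on a $j$-edge remain neighbors in direction $j$. Consider a 2-dimensional face consisting of two $j$-edges. If both or neither are swapped, the face is reflected or unchanged. If exactly one is swapped, their intervals are disjoint, so both values on one edge exceed both values on the other. In all cases each value keeps its improving directions within the face, and the two best vertices remain neighbors. This proves the statement about improving directions.

By Theorem 2.2, it remains to consider a 2-dimensional face $B$ without $j$-edges. Suppose that its two best vertices under $f'$ are opposite. Choose a number $t$, not a value of $f$, that separates their values from the other two. Call a $j$-edge at a vertex of $B$ *crossing* if its interval contains $t$. A non-crossing edge has both values on the same side of $t$.

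If no crossing edge is swapped, then $f$ and $f'$ exceed $t$ at the same vertices of $B$. If all crossing edges are swapped, then $f$ shows this pattern on $B\oplus j$. In both cases $f$ has two local maxima on a face, which is impossible.

Hence two crossing edges lie in different clusters. Crossing edges at neighboring vertices of $B$ are linked. So there are exactly two crossing edges, at opposite vertices of $B$. The other two edges have all four of their values on one side of $t$. In the 3-dimensional face $B\cup(B\oplus j)$, exactly two vertices have $f$-values on the other side of $t$, one on each crossing edge. They are not neighbors, so they are two local maxima or two local minima of $f$ on this face. This contradicts Theorem 2.2. □

The next lemma moves any prescribed family of sets $R$ to the positions $x_f(R)=R$, without changing their values and without losing information.

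**Lemma 5.3** *Let $D$ be a family of subsets of $[n]$, and let $\tau:D\to\mathcal H$. There is an injection that preserves $f^*$, from the numberings with $x_f(R)=\tau(R)$ for all $R\in D$ to the numberings with $x_f(R)=R$ for all $R\in D$.*

*Proof.* For two linked $j$-edges, the two better endpoints are the two best vertices of the common face, because the intervals intersect. These endpoints are therefore neighbors and have the same $j$-th coordinate. So the $j$-th coordinate of the better endpoint is constant on each $j$-cluster. Call it the *side* of the cluster. The $j$-edge at $x_f(R)$ has side $1$ exactly when $x_f(R)$ and $R$ differ in coordinate $j$.

Let $D_j$ consist of the $R\in D$ for which $\tau(R)$ and $R$ differ in coordinate $j$. For any numbering $f$, obtain $\Phi_j(f)$ by swapping the $j$-clusters that contain some $x_f(R)$ with $R\in D_j$. By Lemma 5.2, this preserves $f^*$ and moves each position only along its $j$-edge. Applying $\Phi_j$ again swaps the same clusters, so $\Phi_j$ is an involution on the set of all numberings.

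Suppose that $x_f(R)$ and $\tau(R)$ agree in coordinate $j$ for all $R\in D$. Then the swapped clusters have side $1$, and contain no $x_f(R)$ with $R\in D\setminus D_j$. After the swap, the position of every $R\in D$ agrees with $R$ in coordinate $j$, and its other coordinates are unchanged. Hence $\Phi_n\circ\dots\circ\Phi_1$ is the required injection. □

Taking $D$ to be the family of all subsets and $\tau=x_f$ transforms $f$ into $f^*$. So $f^*$ is itself a numbering, with $V_{f^*}(R)=R$ for all $R$. In other words, $f^*$ decreases under inclusion. This is the property of direction lists stated in Section 3.1.

### 5.2 A Generator

**Algorithm 2:**

GENERATE($n$: dimension)

(1) **for** $t:=2^n$ **down to** $1$

(2) &emsp; choose $R$ uniformly among the inclusion-minimal sets without a value; $f(R):=t$

(3) **for** $j:=n$ **down to** $1$

(4) &emsp; compute the $j$-clusters of $f$ and swap each independently with probability $1/2$

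(5) **return** $f$

**Theorem 5.4** *Algorithm 2 uses $O(n^22^n)$ operations and always returns a numbering. Every numbering has positive probability, and the output distribution is $1$-balanced.*

*Proof.* Lines 1–2 produce a function that decreases under inclusion. This is a CUPBF with $V(R)=R$, and its direction list has the distribution required for $\kappa=1$. By Lemma 5.2, the swaps preserve both complete unimodality and the direction list.

Given any numbering $f$, lines 1–2 produce $f^*$ with positive probability. Lines 3–4 then undo $\Phi_n,\dots,\Phi_1$ with positive probability.

The minimal sets can be maintained with one counter per vertex. Each of the $n$ cluster computations is a search in a graph with $O(n2^n)$ edges. □

## 6 Uniformly Random Instances

It is convenient to use real values. Give the vertices independent exponential values of mean $1$, and let $g$ be the resulting function, conditioned on being a CUPBF. The condition concerns only the ordering. Hence the numbering with the same ordering as $g$ is uniformly distributed. It is independent of the set of values of $g$, which is still distributed as a set of $2^n$ independent exponentials.

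**Lemma 6.1** *Fix a down-set $D$, a subfamily $J\subseteq D$, a map $\tau:D\to\mathcal H$, and an interval $W$ of length $\delta$. Then*
$$\Pr\big[x_g=\tau\text{ on }D,\text{ and }g^*(R)\in W\text{ for all }R\in J\big]\le e^{|D|}\big((n+1)\delta\big)^{|J|}.$$

*Proof.* Apply Lemma 5.3 to the ordering of $g$, keeping the set of values fixed. This shows that the probability is at most $\Pr[g\in Z]$, where $Z$ is the set of nonnegative CUPBFs $z$ with $V_z(R)=R$ for all $R\in D$ and $z(R)\in W$ for all $R\in J$.

For $u\in[0,1)^D$ define $h_u:\mathcal H\to[0,1)$ by
$$h_u(R)=\frac{n-|R|+u_R}{n+1}\quad\text{for }R\in D,\qquad h_u(R)=0\quad\text{otherwise}.$$

Let $z\in Z$, and consider an edge with worse endpoint $y$ and better endpoint $x$. If $y\notin D$, then $h_u(x)\ge0=h_u(y)$. If $y\in D$, then $V_z(y)=y$, so $x$ is obtained by deleting an element of $y$. Then $x\in D$ and $h_u(x)>h_u(y)$. Thus $z+h_u$ has the same edge directions as $z$. It is injective, and hence a CUPBF, for almost every $z\in Z$.

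The density of $g$ is proportional to $\exp(-\sum_xg(x))$ on the nonnegative CUPBFs, and $\sum_xh_u(x)\le|D|$. So for every $u$,
$$\Pr[g-h_u\in Z]\ge e^{-|D|}\Pr[g\in Z].$$
Now choose $u$ uniformly at random. For fixed $g$, the event $g-h_u\in Z$ confines each $u_R$ with $R\in J$ to an interval of length $(n+1)\delta$. The average of the left side over $u$ is therefore at most $((n+1)\delta)^{|J|}$. □

**Theorem 6.2** *Let $n\ge20$, $m\ge n^2$ and $q=2^{11}n^3(n+1)$. A uniformly random numbering is $(m,q)$-open with probability at least $1-2^{-m}$.*

*Proof.* Cut $[0,2n)$ into $q$ intervals of length $\delta=2n/q$. Then $(n+1)\delta=1/(2^{10}n^2)$. Fix one of these intervals, $W$. We bound the probability that $g$ has an $m$-trap with all its values in $W$.

The *description* of an $m$-trap $K$ of size $k$ consists of the following four items.

1. The set $K$. There are at most $2^n(4n)^k$ choices, by Lemma 2.5. This determines $D_K$.
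2. The directions of the edges inside $K$. An acyclic orientation of a given graph is determined by its outdegrees, as one sees by repeatedly removing a sink; cf. (Matoušek 2006). So there are at most $(n+1)^k\le(2n)^k$ choices.
3. The exits of $K$. They fit in a list of $\lfloor k/m\rfloor$ entries, each either blank or one of $n2^n$ pairs. So there are at most $4^{nk/m}\le2^k$ choices. Items 1–3 determine $V(x)$ for all $x\in K$.
4. The positions of the members of $D_K\setminus V(K)$. By (3) there are at most $k/n$ such members, so there are at most $2^k$ choices.

Altogether, at most $2^n(32n^2)^k$ descriptions of size $k$ occur among all CUPBFs.

A description determines the down-set $D=D_K$, the positions $\tau$ of all its members, and the family $J=D\cap V(K)$. By (3), $|J|\ge k(1-1/n)$. If $g$ has a trap with this description and with values in $W$, then the event of Lemma 6.1 occurs. Since $2^{10}n^2\le2^n$ for $n\ge20$, that event has probability at most
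$$e^k\,(2^{10}n^2)^{-k(1-1/n)}\le\Big(\frac{e}{512n^2}\Big)^k.$$
Every $m$-trap has at least $m$ vertices. So the probability of an $m$-trap with values in $W$ is at most
$$2^n\sum_{k\ge m}(e/16)^k\le2^{n+1}4^{-m}.$$

Let $p$ be the probability that $g$ is not $(m,q)$-open. This event depends only on the ordering. It is thus independent of the event that all values are below $2n$, which has probability at least $1-2^ne^{-2n}\ge1/2$. If both events occur, then one of the $q$ intervals contains all the values of some $m$-trap. Hence
$$p\le q\,2^{n+2}\,4^{-m}\le2^{-m},$$
where the last step uses $m\ge n^2$ and $n\ge20$. □

*Proof of Theorem 3.1.* Every CUPBF is $(m,2^n)$-open, so by Lemma 3.4 the dimensions $n<20$ affect only the constant. For $n\ge20$, part 1 follows from Theorem 6.2 and Lemma 3.4, since $q=O(n^4)$.

In part 3, the probability that $f$ is not $(m,q)$-open is at most $M2^{-m}\le2^{-n^2}$. By Lemma 3.4, the expected number of rounds is at most $2q+2^{-n^2}2^{n+1}=O(n^4)$. Each round uses $O(n^3m^2)$ evaluations. Part 2 is the case $M=1$. □

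## 7 Balanced Random Instances

By Theorem 4.1, a trap inside a layer forces most of a large down-set into one stretch of the direction list. It therefore suffices to show that a balanced direction list has no such stretch.

*Proof of Theorem 3.2.* The expected number of rounds never exceeds $2^{n+1}$, so we may assume $n\ge20$ and $\kappa\le2^n$.

We generate the direction list in continuous time. Give every subset of $[n]$ an independent Poisson clock of rate $1$, and give each ring an independent uniform mark in $[0,1]$. For a current candidate $R$, let $\lambda_R$ be its conditional probability of coming next, divided by the largest such probability among the candidates. Then $1/\kappa\le\lambda_R\le1$. Append $R$ to the list when its clock rings with a mark of at most $\lambda_R$. The resulting list has the correct distribution. Finally, draw $f$ from its conditional distribution given the list.

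Suppose that, for each $d$, every set of size $d$ has a ring with mark at most $1/\kappa$ during $[2\kappa nd,\,2\kappa n(d+1))$. This fails with probability at most $2^ne^{-2n}\le2^{-n}$. By induction on $d$, all sets of size $d$ are then appended before time $2\kappa n(d+1)$. So the list is complete before time $2\kappa n(n+1)$.

Cut this period into $q=O(\kappa n^3)$ intervals of length at most $\delta=1/(128n)$. Group the vertices $x$ into layers according to the interval in which $V(x)$ is appended.

Suppose that some layer contains an $m$-trap of size $k$. Then $k\ge n^2$. By (3), there are a down-set $D$ of size $k$ and a family $J\subseteq D$ with $|J|\ge k(1-1/n)$, such that the clocks of all members of $J$ ring in the same interval.

A down-set is connected and contains $\emptyset$, so by Lemma 2.5 there are at most $(8n)^k$ pairs $(D,J)$. The clocks are independent, and $128n\le2^n$. For a given pair and a given interval, the probability is therefore at most $\delta^{k(1-1/n)}\le(2\delta)^k$. The total probability is at most
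$$q\sum_{k\ge n^2}(16n\delta)^k=q\sum_{k\ge n^2}8^{-k}\le2^{-n}.$$

Thus $f$ is $(m,q)$-open with probability at least $1-2^{1-n}$. By Lemma 3.4, the expected number of rounds is at most $2q+4=O(\kappa n^3)$. Each round uses $O(n^7)$ evaluations. □
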